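\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic,float}
\usepackage{geometry,parskip}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Grad}{\operatorname{Grad}}

\begin{document}
\title{Optimal Rates and Superlinear Speedup for Distributed Aggregative Compositional Optimization with Private Decisions and Exact Local Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} We study compositional optimization over a network of $n$ agents in which the inner-level function is an average of private $1$-Lipschitz maps, each depending only on the decision of its owner. The averaged outer function is $L$-smooth and $\mu$-weakly convex. Private costs and constraint sets may be arbitrarily nonconvex, and each agent can solve subproblems in its own decision exactly. We show that the complexity of reaching $\epsilon$-stationarity, in root mean square over the agents, is governed by $\rho=\mu+L/n$. On every strongly connected network of diameter $D$, with initial gap $\Delta$ and small $\epsilon$, the optimal dimension-free number of communication rounds is
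$\Theta\big(D(\sqrt{L\rho}\,\Delta\epsilon^{-2}+\sqrt{L\Delta}\,\epsilon^{-1})\big)$.
If outer gradients are sampled with variance $\sigma^2>0$, the optimal number of samples per agent is $\Theta(\sigma^2\rho\Delta/(n\epsilon^4))$ as $\epsilon\to0$. One method attains both bounds. For a convex outer function, the leading terms thus improve on the usual rates by a factor $\sqrt n$ in rounds and by a factor $n$ beyond linear speedup in samples. The upper bounds extend to sampled inner functions under boundedness and smoothness conditions. We also show that, in high dimension, methods restricted to bounded value and gradient queries of the private costs gain nothing in rounds, for any $n$.

\section{Introduction}

In power dispatch, resource allocation and cooperative robotics, many agents interact only through the average of their contributions \cite{Bonnans,Carnevale,LiXieHong}. Zhao and Liu \cite{ZhaoLiu} treat such couplings as distributed stochastic compositional problems, with objective $\frac1n\sum_jf_j(\frac1n\sum_ig_i(x))$. We consider the case in which every agent owns its part of the decision:
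\begin{equation}\label{model}
\min_{x\in X:=X_1\times\cdots\times X_n}h(x):=\frac1n\sum_{j=1}^na_j(x_j)+\frac1n\sum_{j=1}^nf_j\Big(\frac1n\sum_{i=1}^ng_i(x_i)\Big).
\end{equation}
Agent $j$ holds the set $X_j\subseteq\R^d$, the cost $a_j$, the inner map $g_j:\R^d\to\R^p$ and a stochastic gradient oracle for the outer function $f_j$. Apart from the constraints, (\ref{model}) is a subclass of the problem in \cite{ZhaoLiu}, since $a_j$ can be appended to $g_j$ as an extra coordinate. It also contains ordinary decentralized minimization of $\frac1n\sum_jf_j$, which is the case $a_j=0$, $g_j(x_j)=x_j$.

Two lines of work address (\ref{model}). The first uses gradients and tracking. Li et al.\ \cite{LiXieHong} introduce distributed aggregative optimization and obtain linear convergence under strong convexity. Carnevale et al.\ \cite{Carnevale} prove convergence to stationary points in a nonconvex setting. Zhao and Liu \cite{ZhaoLiu} track the value and the Jacobian of the inner function, and bound the mean squared gradient norm after $K$ iterations by $\cO(K^{-1/2})$. The bilevel methods of \cite{Chen,Yang} also apply to their problem. The benchmark for these methods is the optimal complexity of decentralized nonconvex optimization, namely $DL\Delta/\epsilon^2$ rounds and $\sigma^2L\Delta/(n\epsilon^4)$ samples per agent \cite{Arjevani,LuDeSa}. In that theory, additional agents reduce the noise but not the number of sequential steps.

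The second line rests on the Shapley--Folkman phenomenon \cite{AubinEkeland,Wang}. For a convex outer function and bounded contributions, Bonnans et al.\ \cite{Bonnans} replace decisions by probability distributions, round independently, and reach the optimal value up to $\cO(1/k+1/n)$ in $k$ Frank--Wolfe steps. Constructive results for coupling constraints appear in \cite{Dubois1,Dubois2}. These guarantees stop at the relaxation gap and give no rate as $\epsilon\to0$ with $n$ fixed.

We ask whether the aggregative structure can make stationary points cheaper than the benchmark, and by how much. Suppose that the $g_j$ are $1$-Lipschitz and that $\frac1n\sum_jf_j$ is $L$-smooth and $\mu$-weakly convex. Put
\begin{equation}\label{rho}
\rho:=\mu+\frac Ln,\qquad N_\epsilon:=\frac{\sqrt{L\rho}\,\Delta}{\epsilon^2}+\frac{\sqrt{L\Delta}}{\epsilon}.
\end{equation}
We propose a distributed aggregative relax-and-round method (D-ARR), whose inner iterations exchange only vectors in $\R^p$, and prove the following for small $\epsilon$.
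\begin{itemize}
\item With exact local minimization, D-ARR reaches an $\epsilon$-stationary point in $\cO(DN_\epsilon)$ rounds. It uses $\cO(\sigma^2\rho\Delta/(n\epsilon^4))$ outer samples per agent, plus terms of lower order in $\epsilon$ (Theorem \ref{thm:rate}). No curvature constant of $a_j$ or $g_j$ appears.
\item Under boundedness and smoothness conditions, $a_j$ and $g_j$ may be expectations known only through samples. The local problems are then convex quadratic programs whose size is polynomial for fixed $d$ (Theorem \ref{thm:sample}).
\item In high dimension, the round bound and the leading sample term are optimal among randomized algorithms, on every strongly connected network (Theorem \ref{thm:lower}).
\item If the private costs are accessed only through bounded value and gradient queries, then $\Omega(DL\Delta/\epsilon^2)$ rounds are needed in high dimension, for every $n$ and even when $\mu=0$ (Theorem \ref{thm:gradient}).
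\end{itemize}
To our knowledge, these are the first bounds showing that the number of averaging steps needed for stationarity in (\ref{model}) decreases with $n$ at a fixed initial gap. The last result shows that this gain is not an effect of normalization. Its price is global minimization in each agent's own variable, which can be expensive when $d$ is large. We claim no gain for the general problem of \cite{ZhaoLiu}, in which all inner maps depend on one shared decision.

The main observation is that the error of independent rounding is at most $L/(2n)$ times the mean squared displacement of the agents. A proximal term of weight $L/n$ therefore pays for it in full, so the relaxation can be repeated without any error floor. The relaxation and the variance estimate come from \cite{Bonnans}. We combine them with Lan's accelerated stochastic method \cite{Lan}, proximal schemes for weakly convex functions \cite{CarmonAcc,DavisGrimmer}, and a nonconvex version of recursive regularization \cite{AllenZhu,Foster}.

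Section \ref{sec:method} describes D-ARR and the assumptions, and Section \ref{sec:analysis} proves its convergence rate. Section \ref{sec:sample} treats sampled inner functions. Section \ref{sec:lower} contains the lower bounds. All lemmas are proved in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_n^2:=\frac1n\sum_j\|x_j\|^2$ for a tuple of $n$ vectors. Set $f:=\frac1n\sum_jf_j$ and $g(x):=\frac1n\sum_jg_j(x_j)$. The transposed Jacobian of $g_j$ is $\nabla g_j\in\R^{d\times p}$. A function is $L$-smooth if its gradient is $L$-Lipschitz, and $\mu$-weakly convex if adding $\frac\mu2\|\cdot\|^2$ makes it convex. The set of finitely supported probability distributions on $X_j$ is $\mathcal P_j$. We write $\pi(c)$ for the mean of a function $c$ under $\pi$, and $[x_j]$ for a point mass. With $N_{X_j}$ the Fr\'echet normal cone, stationarity is measured by
\[
\cS(x)^2:=\frac1n\sum_{j=1}^n\dist^2\big(0,\,v_j(x)+N_{X_j}(x_j)\big),\qquad v_j(x):=\nabla a_j(x_j)+\nabla g_j(x_j)\nabla f(g(x)).
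\]
Without constraints, $\cS(x)$ is the norm of the gradient of $h$ in the geometry of $\|\cdot\|_n$. A random point $\hat x\in X$ is $\epsilon$-stationary if $\E[\cS(\hat x)^2]\le\epsilon^2$.

\section{D-ARR method}\label{sec:method}

The agents interact by computing network averages. For $V>0$, let $\Grad(y,V)$ be the network average of stochastic outer gradients at $y$, where each agent draws $\max\{1,\lceil\sigma^2/(nV)\rceil\}$ fresh samples. It is an unbiased estimate of $\nabla f(y)$ with variance at most $V$.

Let $\lambda_0:=\rho+\epsilon^2/\Delta$, and let $S\ge0$ be the least integer with $2^S\lambda_0\ge L$. Set $\Delta_0:=\Delta$ and, for $0\le k\le S$,
\begin{equation}\label{parameters}
\lambda_k:=2^k\lambda_0,\quad
\delta_k:=\frac{\epsilon}{103}\max\Big\{2^{-k},\frac1{S+1}\Big\},\quad
M_k:=\Big\lceil\frac{\lambda_k\Delta_k}{\delta_k^2}\Big\rceil,\quad
\Delta_{k+1}:=\frac{2\delta_k^2}{\lambda_k}.
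\end{equation}

\begin{algorithm}[H]
\caption{\underline{D}istributed \underline{A}ggregative \underline{R}elax-and-\underline{R}ound (D-ARR)}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $x^0\in X$; parameters (\ref{parameters}); $a_{j,0}=a_j$ for all $j$
\FOR{$k=0,\dots,S$}
\STATE Draw a common $i_k$ uniformly from $\{0,\dots,M_k-1\}$, and set $w^0=x^k$
\STATE $w^{i+1}=\mathrm{RR}\big((a_{j,k})_j,w^i,\lambda_k,\delta_k\big)$ for $0\le i<i_k$
\STATE\label{line:reg} $x^{k+1}=w^{i_k}$ and $a_{j,k+1}=a_{j,k}+4\lambda_k\|\cdot-x_j^{k+1}\|^2$
\ENDFOR
\STATE\label{line:price} $u=\Grad(g(x^{S+1}),\delta_S^2)$
\STATE\label{line:out} Agent $j$ outputs a minimizer $\hat x_j$ over $X_j$ of $\varphi_j:=a_{j,S+1}+\langle u,g_j(\cdot)\rangle+L\|\cdot-x_j^{S+1}\|^2$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\textbf{procedure} $\mathrm{RR}((a_j)_j,w,\lambda,\delta)$}\label{alg:rr}
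\begin{algorithmic}[1]
\STATE $T=\lceil\sqrt{8L/\lambda}\,\rceil$, $\ \gamma=\lambda T(T+1)$, $\ c_j=a_j+\lambda\|\cdot-w_j\|^2$, $\ \pi_{j,0}=\nu_{j,0}=[w_j]$
\FOR{$t=1,\dots,T$, with $\theta_t=2/(t+1)$,}
\STATE $y_t=\frac1n\sum_j\big((1-\theta_t)\nu_{j,t-1}(g_j)+\theta_t\pi_{j,t-1}(g_j)\big)$ \hfill $\triangleright$ Communication
\STATE $u_t=\Grad(y_t,T\delta^2)+\mu(y_t-y_1)$ \hfill $\triangleright$ Communication
\STATE\label{line:local} $\pi_{j,t}\in\arg\min_{\pi\in\mathcal P_j}\big\{\pi(c_j)+\langle u_t,\pi(g_j)\rangle+\frac{\gamma}{2t}\|\pi(g_j)-\pi_{j,t-1}(g_j)\|^2\big\}$
\STATE $\nu_{j,t}=(1-\theta_t)\nu_{j,t-1}+\theta_t\pi_{j,t}$
\ENDFOR
\STATE \textbf{Return} $w^+$, where the $w_j^+\sim\nu_{j,T}$ are drawn independently \hfill $\triangleright$ Rounding
\end{algorithmic}
\end{algorithm}

Note that $y_1=g(w)$. Procedure RR applies an accelerated method to the relaxed objective
\begin{equation}\label{relaxed}
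J(\nu):=\frac1n\sum_{j=1}^n\nu_j(c_j)+\tilde f\Big(\frac1n\sum_{j=1}^n\nu_j(g_j)\Big),\qquad
\tilde f(y):=f(y)+\frac\mu2\|y-g(w)\|^2,
\end{equation}
which is convex in $\nu\in\prod_j\mathcal P_j$. The distributions themselves are never transmitted. Stage $k=0$ of Algorithm \ref{alg:main} finds a point that cannot be improved much within a large neighborhood. Such a point may still have a large gradient. The later stages shrink the neighborhood until one proximal step gives stationarity.

\begin{ass}[Objective function]\label{ass:obj}{\rm
Let $L,\Delta>0$, $\mu\in[0,L]$ and $\sigma\ge0$.
\begin{itemize}
\item[(a)] Each $X_j$ is nonempty and closed. The functions $a_j$ and $g_j$ are continuously differentiable on $\R^d$, and $g_j$ is $1$-Lipschitz.
\item[(b)] Each $f_j$ is differentiable, and $f$ is $L$-smooth and $\mu$-weakly convex.
\item[(c)] $h(x^0)-\inf_Xh\le\Delta$.
\item[(d)] At any $y$, agent $j$ can draw an unbiased estimate of $\nabla f_j(y)$ with variance at most $\sigma^2$. Different draws use independent randomness.
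\end{itemize}}
\end{ass}
The Lipschitz constant in (a) is a normalization, obtained by rescaling the aggregate. It gives $\|g(x)-g(x')\|\le\|x-x'\|_n$.

\begin{ass}[Network and local computation]\label{ass:net}{\rm
The communication graph is a known, strongly connected directed graph with $n\ge2$ nodes and diameter $D$. Each agent solves its problems in Line \ref{line:local} of Algorithm \ref{alg:rr} and Line \ref{line:out} of Algorithm \ref{alg:main} exactly.}
\end{ass}
One average takes at most $2D$ rounds: partial sums travel to a root along a shortest-path tree, and the root broadcasts the result.

\section{Convergence analysis for D-ARR}\label{sec:analysis}

The first lemma shows that rounding loses nothing against the relaxed objective.

\begin{lem}\label{lem:round}
Suppose that Assumption \ref{ass:obj}(a),(b) holds, $h$ is bounded below on $X$, and $\lambda\ge\rho$. Then the local problems in Algorithms \ref{alg:main} and \ref{alg:rr} have solutions. Moreover, if $\nu\in\prod_j\mathcal P_j$ and the $w_j^+\sim\nu_j$ are independent, then $\E[h(w^+)]\le J(\nu)$.
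\end{lem}

As a consequence, one call of RR is as good as a global proximal step on the nonconvex function $h$.

\begin{lem}\label{lem:call}
Under the conditions of Lemma \ref{lem:round} and Assumption \ref{ass:obj}(d), the output of {\rm RR} satisfies
\[
\E[h(w^+)]\le\inf_{x\in X}\big\{h(x)+3\lambda\|x-w\|_n^2\big\}+\frac{\delta^2}{\lambda}.
\]
\end{lem}

The third lemma bounds the distance between consecutive stages.

\begin{lem}\label{lem:stages}
Suppose that Assumptions \ref{ass:obj}--\ref{ass:net} hold and $\epsilon^2\le L\Delta$. Write $x^{S+2}:=\hat x$ and $r_k:=\|x^{k+2}-x^{k+1}\|_n$. Then $\lambda_k^2\,\E[r_k^2]\le4\delta_k^2$ for $0\le k\le S$.
\end{lem}

\begin{thm}\label{thm:rate}
Suppose that Assumptions \ref{ass:obj}--\ref{ass:net} hold and $0<\epsilon\le\sqrt{L\Delta}$. Then the output of D-ARR satisfies $\E[\cS(\hat x)^2]\le\epsilon^2$. The method uses $\cO(DN_\epsilon)$ communication rounds and
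\begin{equation}\label{samples}
\cO\Big(\frac{\sigma^2\rho\Delta}{n\epsilon^4}+\frac{\sigma^2\log^3n}{n\epsilon^2}+N_\epsilon\Big)
\end{equation}
outer samples per agent. The hidden constants are universal.
\end{thm}
\begin{proof}
We first bound the stationarity measure. Since $\lambda_0\le3L$, the definition of $S$ gives $L\le\lambda_S\le3L$. By Lines \ref{line:reg} and \ref{line:out} of Algorithm \ref{alg:main},
\[
e_j:=\nabla\varphi_j(\hat x_j)-v_j(\hat x)
=8\sum_{k=0}^S\lambda_k(\hat x_j-x_j^{k+1})+\nabla g_j(\hat x_j)\big(u-\nabla f(g(\hat x))\big)+2L(\hat x_j-x_j^{S+1}).
\]
Let $\xi:=u-\nabla f(g(x^{S+1}))$. Then $\E\|\xi\|^2\le\delta_S^2$ and $\|u-\nabla f(g(\hat x))\|\le\|\xi\|+Lr_S$. We also have $\|\hat x-x^{k+1}\|_n\le\sum_{i=k}^Sr_i$ and $\sum_{k\le i}\lambda_k\le2\lambda_i$. Hence
\[
\|e\|_n\le16\sum_{k=0}^S\lambda_kr_k+3\lambda_Sr_S+\|\xi\|.
\]
By (\ref{parameters}), $\sum_k\delta_k\le3\epsilon/103$ and $\delta_S\le\epsilon/103$. Minkowski's inequality and Lemma \ref{lem:stages} give
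\begin{equation}\label{residual}
\big(\E\|e\|_n^2\big)^{1/2}\le32\sum_{k=0}^S\delta_k+7\delta_S\le\epsilon.
\end{equation}
As $\hat x_j$ minimizes $\varphi_j$ over $X_j$, we have $-\nabla\varphi_j(\hat x_j)\in N_{X_j}(\hat x_j)$. Therefore $\cS(\hat x)\le\|e\|_n$, which proves the first claim.

Next we count rounds and samples. Since $\lambda_0\Delta\ge\epsilon^2$, we have $M_0=\cO(\lambda_0\Delta/\epsilon^2)$. For $k\ge1$, we have $M_k=\lceil4\delta_{k-1}^2/\delta_k^2\rceil\le16$. A call of RR in stage $k$ has $T_k=\cO(\sqrt{L/\lambda_k})$ iterations, so
\[
\sum_{k=0}^SM_kT_k=\cO\Big(\sqrt{\frac L{\lambda_0}}\cdot\frac{\lambda_0\Delta}{\epsilon^2}\Big)=\cO(N_\epsilon).
\]
Each iteration needs two averages, as does Line \ref{line:price}. The indices $i_k$ can be broadcast once at the start. This gives the bound on rounds.

A call in stage $k$ uses at most $T_k+\sigma^2/(n\delta_k^2)$ samples per agent, and Line \ref{line:price} uses at most $1+\sigma^2/(n\delta_S^2)$. Moreover,
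\[
\sum_{k=0}^S\frac{M_k}{\delta_k^2}=\cO\Big(\frac{\lambda_0\Delta}{\epsilon^4}+\frac{(S+1)^3}{\epsilon^2}\Big).
\]
Since $\lambda_0\Delta=\rho\Delta+\epsilon^2$ and $S\le\lceil\log_2n\rceil$, we obtain (\ref{samples}).
\end{proof}

To compare with \cite{ZhaoLiu}, let $f$ be convex and allow each agent one outer sample per round. For a sufficiently large budget of $K$ rounds, Theorem \ref{thm:rate} gives
\[
\E[\cS(\hat x)^2]=\cO\Big(\frac{\sigma\sqrt{L\Delta}}{n\sqrt K}+\frac{DL\Delta}{\sqrt n\,K}+\frac{\sigma^2\log^3n}{nK}+\frac{D^2L\Delta}{K^2}\Big).
\]
The first two terms replace the benchmark terms $\sigma\sqrt{L\Delta/(nK)}$ and $DL\Delta/K$. On a square grid, where $D=\Theta(\sqrt n)$, the gain cancels the diameter in the second term.

The theorem also goes below the accuracy at which Shapley--Folkman bounds stop. Let $\mu=\sigma=0$, and let each $X_j$ have diameter at most $R$. By Lemma \ref{lem:call}, a preliminary call of RR with $\lambda=L/n$ reduces the expected gap to at most $3LR^2/n$. The proof of Lemma \ref{lem:stages} uses Assumption \ref{ass:obj}(c) only in expectation. Hence any $\epsilon\le LR/\sqrt n$ is reached with $\cO\big(\sqrt n+L^2R^2/(n^{3/2}\epsilon^2)\big)$ averages.

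\section{Sample-based D-ARR method}\label{sec:sample}

We now let the private functions be expectations, as in \cite{ZhaoLiu}, and make the local problems finite.

\begin{ass}[Sampled inner functions]\label{ass:sample}{\rm
We have $a_j=\E[A_j(\cdot;\phi_j)]$ and $g_j=\E[G_j(\cdot;\phi_j)]$, and agent $j$ can draw independent copies of $\phi_j$. There are $B,R\ge1$ such that $\|\nabla f\|\le B$ and each $X_j$ lies in the ball of radius $R$ about the origin. Almost surely, $G_j(\cdot;\phi_j)$ is $1$-Lipschitz, $A_j(\cdot;\phi_j)$ is $B$-Lipschitz, both have $B$-Lipschitz derivatives, and both differ from their means by at most $B$ on $X_j$.}
\end{ass}

The sample-based method has three steps.
\begin{enumerate}
\item Agent $j$ draws $m_{\rm in}$ samples once and forms the sample means $a_j',g_j'$. It chooses a maximal $(\epsilon^2/R)$-separated set $X_j'\subseteq X_j$ containing $x_j^0$.
\item The agents run D-ARR on $(X_j',a_j',g_j',f_j)$ with gap bound $3\Delta$. In Line \ref{line:price} they project $u$ onto the ball of radius $B$.
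\item With $\Lambda:=B+B^2+50L$, agent $j$ outputs a projection $\tilde x_j$ of $\hat x_j-\nabla\varphi_j(\hat x_j)/(2\Lambda)$ onto $X_j$.
\end{enumerate}

\begin{thm}\label{thm:sample}
Suppose that Assumptions \ref{ass:obj}--\ref{ass:sample} hold and $0<\epsilon\le\min\{1/2,\Delta,\sqrt{L\Delta}\}$. There is a constant $C$, depending only on $B$ and $L$, such that $m_{\rm in}\ge Cd\epsilon^{-2}\log(nR/\epsilon)$ implies $\E[\cS(\tilde x)^2]\le C\epsilon^2$. The rounds and outer samples obey the bounds of Theorem \ref{thm:rate}. Each local problem in Step 2 is a convex quadratic or linear program over a simplex with at most $(3R^2/\epsilon^2)^d$ vertices.
\end{thm}
\begin{proof}
Below, $C$ denotes constants depending only on $B$ and $L$. A volume argument gives $|X_j'|\le(3R^2/\epsilon^2)^d$, which proves the last claim. The counts of rounds and outer samples depend only on the parameters (\ref{parameters}).

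For independent mean-zero random vectors $Z_i$ with $\|Z_i\|\le b$, Pinelis's inequality \cite[Theorem 3.5]{Pinelis} states that $\mathbb P(\|\frac1m\sum_{i=1}^mZ_i\|\ge t)\le2\exp(-mt^2/(2b^2))$. At every point of every $X_j'$, apply it to the values of $(A_j,G_j)$. Apply it also to their directional derivatives along a $\frac12$-net of the unit sphere of size at most $5^d$. By a union bound, with probability at least $1-\epsilon^2$, all value errors are at most $\epsilon/(2B)$ and all Jacobian errors are at most $\epsilon$ in operator norm. Since $\cS\le2B$ everywhere, the complementary event contributes at most $4B^2\epsilon^2$.

Fix samples in the good event, and let $h',v'$ denote $h,v$ for the sampled problem. On $\prod_jX_j'$ we have $|h'-h|\le\epsilon$ and $\|v'-v\|_n\le C\epsilon$. The sampled problem therefore satisfies Assumption \ref{ass:obj} with gap $\Delta+2\epsilon\le3\Delta$. Projecting $u$ does not increase $\|\xi\|$, and the proof of (\ref{residual}) uses only the second moment of $\xi$. Hence
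\[
\E\big\|\big(\nabla\varphi_j(\hat x_j)\big)_j-v'(\hat x)\big\|_n^2\le\epsilon^2.
\]
The function $\varphi_j$ is $\Lambda$-smooth, because $8\sum_k\lambda_k+2L\le50L$. It is also $CR$-Lipschitz on the ball of radius $R$. Since $X_j'$ is an $(\epsilon^2/R)$-net of $X_j$, we get $\varphi_j(\hat x_j)\le\min_{X_j}\varphi_j+C\epsilon^2$. With $s_j:=\tilde x_j-\hat x_j$, the projection in Step 3 gives
\[
\varphi_j(\tilde x_j)\le\varphi_j(\hat x_j)-\frac\Lambda2\|s_j\|^2,\qquad
-\nabla\varphi_j(\hat x_j)-2\Lambda s_j\in N_{X_j}(\tilde x_j).
\]
Thus $\|s_j\|\le C\epsilon$, and
\[
\cS(\tilde x)\le\|v(\tilde x)-v(\hat x)\|_n+\|v(\hat x)-v'(\hat x)\|_n+\big\|v'(\hat x)-(\nabla\varphi_j(\hat x_j))_j\big\|_n+2\Lambda\|s\|_n.
\]
The map $v$ is $(B+B^2+L)$-Lipschitz in $\|\cdot\|_n$, so each term has second moment at most $C\epsilon^2$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We allow any algorithm of the following form. In each round, agent $j$ makes at most $Q$ adaptive calls to its own oracle, computes without restriction, and sends arbitrary messages to its out-neighbors. Randomness may be shared, and the output may depend on the information of all agents. In Theorem \ref{thm:lower}, the $X_j$, $a_j$ and $g_j$ are known to everyone, so exact local minimization is included.

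The first lemma is a converse to Lemma \ref{lem:round}: private concave costs can supply curvature of order $-L/n$ in the common direction.

\begin{lem}\label{lem:embed}
Let $n\ge2$, and let $\Phi=\frac1n\sum_j\Phi_j$ be $(L/4)$-smooth and $(\rho/2)$-weakly convex on $\R^d$, with each $\Phi_j$ differentiable. Let $\mathbf e_j$ be the $j$th unit vector of $\R^n$, and let $\Pi$ be the orthogonal projection of $(\R^d)^n$ that subtracts the mean block. Put $X_j=\R^d$ and
\begin{gather*}
a_j(x_j)=-\frac L{4n}\|x_j\|^2,\qquad g_j(x_j)=\frac1{\sqrt2}\,(x_j,\ \mathbf e_j\otimes x_j),\\
f_j(y,y')=\Phi_j(\sqrt2\,y)+\frac L{2n}\|y\|^2+\frac L2\|\Pi y'\|^2.
\end{gather*}
Then Assumption \ref{ass:obj}(a),(b) holds. With $\bar x=\frac1n\sum_jx_j$, we have $h(x)=\Phi(\bar x)$ and $\cS(x)=\|\nabla\Phi(\bar x)\|$.
\end{lem}

A \emph{chain} of length $m$ is a function $\psi(s)=\psi_1(s_1)+\sum_{t=2}^m\psi_t(s_{t-1},s_t)$ with continuously differentiable links $\psi_t$. We require a $\kappa\in(0,1]$ such that every link with $t\ge2$ is constant on $(-\kappa,\kappa)^2$. Write $\psi^{\rm odd}$ and $\psi^{\rm even}$ for the sums of the odd and the even links. The next lemma combines the splitting of a chain between distant agents \cite{ArjevaniShamir,Scaman} with a random rotation \cite{CarmonI,Woodworth}.

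\begin{lem}\label{lem:hide}
Let $\psi$ be a chain, and let $U=(\mathbf u_1,\dots,\mathbf u_m)\in\R^{d\times m}$ be uniformly random with orthonormal columns. Let $I,I'$ be disjoint sets of agents whose distance, in at least one of the two directions, is at least an integer $D'\ge1$. Suppose that $U$ is accessed only through value and gradient queries of $\psi^{\rm odd}(U^\top\cdot)$ by agents in $I$ and of $\psi^{\rm even}(U^\top\cdot)$ by agents in $I'$. Suppose that all queries and the output $z$ have norm at most $R$, and that there are at most $D'\lfloor(m-1)/2\rfloor$ rounds. If $d$ is large enough in terms of $m,n,D',Q,R,\kappa$, then $|\langle\mathbf u_m,z\rangle|<1$ with probability at least $3/4$.
\end{lem}

Our hard chain is a variant, with flat regions, of the function of Carmon et al.\ \cite{CarmonII}, which Zhou and Gu \cite{ZhouGu} used for weakly convex lower bounds. For $b>0$, define the convex function $q_b$ by $q_b(0)=0$ and $q_b'(r)=\min\{(r-b)_+,1\}$. Let $\omega$ be the continuous function equal to $0$ on $[-1,1]\cup[4,\infty)$, equal to $1$ on $(-\infty,-2]\cup[2,3]$, and linear on the remaining intervals. For an integer $\ell\ge1$ and $\beta\ge0$, set
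\begin{equation}\label{chain}
\psi(s)=\frac1\ell\int_{s_1}^\infty\min\{(4-r)_+,1\}\,dr+\sum_{t=2}^mq_{1/(4\ell)}(s_{t-1}-s_t)+\beta\sum_{t=1}^m\int_{s_t}^\infty\omega(r)\,dr.
\end{equation}
Assigning the $t$th term of the last sum to link $t$ makes $\psi$ a chain with $\kappa=1/(8\ell)$.

To handle unbounded queries, let $\varrho(x)=\chi_0(\|x\|/R)\,x$. Here $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Then $\|\varrho\|\le3R$. For a universal $C_\varrho\ge1$, the map $\varrho$ is $C_\varrho$-Lipschitz and has a $(C_\varrho/R)$-Lipschitz Jacobian. Define
\[
H_U(x):=\psi(U^\top\varrho(x))+\frac{2C_\varrho\sqrt m}{R}(\|x\|-R)_+^2,\qquad C_0:=7C_\varrho^2.
\]

\begin{lem}\label{lem:chain}
Suppose that either $\beta=\ell^{-2}$, or $\beta=0$ and $m=\ell$. Let $\beta'>0$, and let $R$ be large enough in terms of $m,\ell,\beta'$. Then:
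\begin{itemize}
\item[(a)] $H_U$ is nonnegative, $C_0$-smooth and $C_0(\beta+\beta')$-weakly convex, and $H_U(0)\le4/\ell+2\beta m$;
\item[(b)] $\|\nabla H_U(x)\|>\ell^{-3/2}/168$ whenever $\langle\mathbf u_m,\varrho(x)\rangle\le1$.
\end{itemize}
\end{lem}

\begin{thm}\label{thm:lower}
There is a universal $c>0$ such that the following holds for every strongly connected network with $n\ge2$, all $L,\Delta>0$ and all $\mu\in[0,L]$.
\begin{itemize}
\item[(a)] Let $\epsilon^2\le cL\Delta$, and let the oracles return exact values and gradients of the $f_j$. For every $Q$ there are dimensions $d,p$ in which every algorithm with at most $cDN_\epsilon$ rounds has $\E[\cS(\hat x)^2]>\epsilon^2$ on some instance satisfying Assumption \ref{ass:obj}.
\item[(b)] Let $\epsilon^2\le\min\{c\rho\Delta,\sigma^2\}$. There are dimensions $d,p$ in which every algorithm with at most $c\sigma^2\rho\Delta/\epsilon^4$ stochastic oracle calls, summed over all agents, has $\E[\cS(\hat x)^2]>\epsilon^2$ on some instance satisfying Assumption \ref{ass:obj}.
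\end{itemize}
\end{thm}
\begin{proof}
Take $x^0=0$.

(a) Put $C_1:=4\cdot336^2C_0$, $A:=L\Delta/(8C_1\epsilon^2)$ and $\ell_0:=\lceil\sqrt{L/\rho}\,\rceil$. Since $\rho\le2L$, we have $\ell_0\le3\sqrt{L/\rho}$. For small $c$ we have $A\ge36$. Choose
\[
(\ell,\beta,m)=\begin{cases}\big(\ell_0,\ \ell_0^{-2},\ \lfloor2A/\ell_0\rfloor\big)&\text{if }\ell_0^2\le A,\\[2pt]
\big(\lfloor\sqrt A\rfloor,\ 0,\ \lfloor\sqrt A\rfloor\big)&\text{otherwise.}\end{cases}
\]
In both cases,
\[
\beta\le\rho/L,\qquad4\ell^2+2\beta\ell^3m\le8A,\qquad m\ge\tfrac12\max\{A/\ell_0,\sqrt A\}.
\]
In particular, $m\ge3$ and $m=\Omega(N_\epsilon)$.

Apply Lemma \ref{lem:chain} with $\beta'=\rho/L$, and set
\[
\Phi(x)=\alpha r^2H_U(x/r),\qquad\alpha=\frac L{4C_0},\qquad r=\frac{336\,\ell^{3/2}\epsilon}{\alpha}.
\]
Then $\Phi$ is $(L/4)$-smooth and $(\rho/2)$-weakly convex, and
\[
\Phi(0)-\inf\Phi\le C_1\frac{\epsilon^2}L\big(4\ell^2+2\beta\ell^3m\big)\le\Delta.
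\]
Moreover, $\|\nabla\Phi(x)\|>2\epsilon$ whenever $\langle\mathbf u_m,\varrho(x/r)\rangle\le1$.

Choose agents $i,i'$ at distance $D$. Let $\Phi_i$ contain $n$ times the odd links and $\Phi_{i'}$ contain $n$ times the even links, and let every $\Phi_j$ contain the radial term. Use the instance of Lemma \ref{lem:embed}. A call to $f_i$ or $f_{i'}$ can be simulated by one query, of norm at most $3R$, of the kind allowed in Lemma \ref{lem:hide}. The other oracles do not depend on $U$.

Apply Lemma \ref{lem:hide} to $z=\varrho\big(\frac1{nr}\sum_j\hat x_j\big)$. After at most $Dm/4\le D\lfloor(m-1)/2\rfloor$ rounds, we have $\cS(\hat x)>2\epsilon$ with probability at least $3/4$. Hence $\E[\cS(\hat x)^2]>\epsilon^2$ for some fixed $U$.

(b) We use \cite[Theorem 3]{Arjevani}, which gives universal constants $c_1,c_2>0$ with the following property. If $\epsilon^2\le c_1L'\Delta$, then in sufficiently high dimension there are a distribution over $L'$-smooth functions $\Phi$ with $\Phi(0)-\inf\Phi\le\Delta$, and an unbiased gradient oracle of variance at most $\sigma'^2$, on which every randomized algorithm needs $c_2L'\Delta\sigma'^2/\epsilon^4$ queries to reach $\E\|\nabla\Phi\|\le\epsilon$.

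Take $L'=\rho/8\le L/4$ and $\sigma'^2=\sigma^2/2$, and apply Lemma \ref{lem:embed} with $\Phi_j=\Phi$. One query for $\Phi$ simulates one call to $f_j$ with variance at most $\sigma^2$. The output counts as one further query, which is absorbed in $c$. Since $\cS(x)=\|\nabla\Phi(\bar x)\|$, the claim follows from Jensen's inequality.
\end{proof}

Part (a) concentrates the outer function on two agents in order to cover every network. If two sets of $\Omega(n)$ agents lie at distance $\Omega(D)$, as on a ring, the links can be spread over these sets. The same proof then works with every $f_j$ being $\cO(L)$-smooth.

Finally, local gradient steps cannot replace local minimization.

\begin{thm}\label{thm:gradient}
There is a universal $c>0$ such that the following holds for every strongly connected network with $n\ge2$, all $\epsilon^2\le cL\Delta$, and all $Q$ and $R$. In sufficiently high dimension $d=p$, consider any algorithm that accesses $a_j$ and $f_j$ only through exact values and gradients, and whose queries and outputs $\hat x_j$ have norm at most $R$. If it uses at most $cDL\Delta/\epsilon^2$ rounds, then $\E[\cS(\hat x)^2]>\epsilon^2$ on some instance satisfying Assumption \ref{ass:obj} with $\mu=0$, $X_j=\R^d$, linear $g_j$ and $L$-smooth $a_j$.
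\end{thm}
\begin{proof}
Choose $i,i'$ with $\dist(i,i')=D$. Every agent $j$ satisfies $\dist(i,j)\ge D/2$ or $\dist(j,i')\ge D/2$. So there are a singleton $I$ and a set $I'$ with $\vartheta:=|I'|/n\ge1/2$ to which Lemma \ref{lem:hide} applies with $D'=\lceil D/2\rceil$.

Fix smooth nondecreasing functions $\chi,\Xi\ge0$ with compactly supported derivatives, such that $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$ and $\Xi'=2$ on $[-2,7]$. Let
\[
P(s,w):=\tfrac12(s-2)_+^2+(-1-w)_+^2-\chi(s)\Xi(w).
\]
For even $m$ and with $s_0:=6$, take the links $q_1(s_{t-1}-s_t)$ for odd $t$ and $P(s_{t-1},s_t)$ for even $t$. This is a chain with $\kappa=1/2$, and $\psi^{\rm odd}$ is convex. For $j\notin I'$ let $a_j=0$ and $g_j=0$. For $j\in I'$ let
\[
a_j(x_j)=\alpha r^2\psi^{\rm even}(U^\top x_j/r),\qquad g_j(x_j)=x_j.
\]
Let $f(y)=\vartheta\alpha r^2\psi^{\rm odd}(U^\top y/(\vartheta r))$. The agent in $I$ holds $nf$, and the other outer functions vanish.

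Take $\alpha=L/C$, with $C$ a universal constant large enough that $a_j$ and $f$ are $L$-smooth, and take $r=30\epsilon/\alpha$. The gap at $x^0=0$ is $\cO(\alpha r^2m)=\cO(\epsilon^2m/L)$. For small $c$ we may therefore choose an even $m=\Theta(L\Delta/\epsilon^2)$ with $m\ge4$.

Suppose that $\cS(x)\le2\epsilon$. For $j\in I'$ write $s^j=U^\top x_j/r$, and let $\bar s$ be the mean of these vectors. Put $e^j=\nabla\psi^{\rm even}(s^j)+\nabla\psi^{\rm odd}(\bar s)$. Since $v_j(x)=30\epsilon\,Ue^j$, the mean of $\|e^j\|$ over $I'$ is at most $1/10$.

For odd $t<m$, let $\tau_t=q_1'(\bar s_{t-1}-\bar s_t)\in[0,1]$, and set $\tau_{m+1}=0$. With $(s,w)=(s_t^j,s_{t+1}^j)$,
\[
e_t^j=(s-2)_+-\chi'(s)\Xi(w)-\tau_t,\qquad
e_{t+1}^j=-2(-1-w)_+-\chi(s)\Xi'(w)+\tau_{t+2}.
\]
These identities give $s\le3+\|e^j\|$ and $w\ge-\frac32-\frac12\|e^j\|$. In particular, $\bar s_t\le3.1$ for all odd $t$.

Assume now that $\tau_t=1$. If $s\le2$, then $e_t^j\le-1$. If $s\ge2$ and $w\le7$, then $e_{t+1}^j\le-1$. Thus $w\le7$ implies $\|e^j\|\ge1$, and in all cases $w\ge7-9\|e^j\|$. Averaging gives $\bar s_{t+1}\ge6$.

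Since $\bar s_{t-1}\ge6$ and $\bar s_t\le3.1$ force $\tau_t=1$, induction from $\bar s_0=6$ yields $\bar s_m\ge6$. On the other hand, Lemma \ref{lem:hide} shows that after at most $D'm/4$ rounds the output has $|\bar s_m|<1$ with probability at least $3/4$. On that event $\cS(\hat x)>2\epsilon$, and the claim follows for some fixed $U$.
\end{proof}

\section*{Appendix}

\textbf{Proof of Lemma \ref{lem:round}}
\begin{proof}
We first prove existence. Replace $w_j$ by $x_j\in X_j$ and keep the other blocks fixed. The aggregate moves by at most $\|x_j-w_j\|/n$. Since $h$ is bounded below and $f$ is $L$-smooth, there is a constant $C$ such that
\[
a_j(x_j)\ge-C-C\|x_j-w_j\|-\frac L{2n}\|x_j-w_j\|^2.
\]
As $\lambda\ge L/n$, the function $c_j+\langle u,g_j\rangle$ grows at least quadratically on $X_j$ for every $u$. The same holds for $\varphi_j$, which therefore attains its minimum.

In Line \ref{line:local} of Algorithm \ref{alg:rr}, Carath\'eodory's theorem lets us use distributions with $p+2$ atoms. Their second moments are bounded along a minimizing sequence. Pass to a subsequence along which the weights converge and each atom converges or tends to infinity. An escaping atom has vanishing weight and a vanishing contribution to $\pi(g_j)$, and its contribution to $\pi(c_j)$ is eventually nonnegative. The limit of the remaining atoms is thus a minimizer.

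For the inequality, let $\bar y=\E[g(w^+)]=\frac1n\sum_j\nu_j(g_j)$. By independence,
\[
\E\|g(w^+)-\bar y\|^2=\frac1{n^2}\sum_j\E\|g_j(w_j^+)-\nu_j(g_j)\|^2
\le\frac1{n^2}\sum_j\E\|g_j(w_j^+)-g_j(w_j)\|^2\le\frac1n\E\|w^+-w\|_n^2.
\]
Smoothness gives $\E[f(g(w^+))]\le f(\bar y)+\frac L{2n}\E\|w^+-w\|_n^2$. Add $\frac1n\sum_j\nu_j(a_j)$, and use $f\le\tilde f$ and $L/(2n)\le\lambda$.
\end{proof}

\textbf{Proof of Lemma \ref{lem:call}}
\begin{proof}
Fix $x\in X$. Write $z=(g_j(x_j))_j$ and $z_t=(\pi_{j,t}(g_j))_j$, with block means $\bar z$ and $\bar z_t$. Set
\[
E_t=\|z-z_t\|_n^2,\quad b_t=\|z_t-z_{t-1}\|_n,\quad\xi_t=u_t-\nabla\tilde f(y_t),\quad C(\pi)=\frac1n\sum_j\pi_j(c_j).
\]
The function $\tilde f$ in (\ref{relaxed}) is convex and $2L$-smooth. Let $l_t\le\tilde f$ be its linearization at $y_t$. The aggregate of $\nu_t$ equals $y_t+\theta_t(\bar z_t-\bar z_{t-1})$, and $\|\bar z_t-\bar z_{t-1}\|\le b_t$. Hence
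\begin{equation}\label{acc1}
J(\nu_t)\le(1-\theta_t)J(\nu_{t-1})+\theta_t\big(C(\pi_t)+l_t(\bar z_t)+L\theta_tb_t^2\big).
\end{equation}
In Line \ref{line:local}, compare $\pi_{j,t}$ with $(1-s)\pi_{j,t}+s[x_j]$, let $s\downarrow0$, and average over $j$. This gives
\begin{equation}\label{acc2}
C(\pi_t)+\langle u_t,\bar z_t\rangle\le C([x])+\langle u_t,\bar z\rangle+\frac\gamma{2t}\big(E_{t-1}-E_t-b_t^2\big).
\end{equation}
Since $\gamma\ge8L$, we have $L\theta_t\le\gamma/(4t)$. Also, $\langle\xi_t,\bar z_{t-1}-\bar z_t\rangle\le\frac t\gamma\|\xi_t\|^2+\frac\gamma{4t}b_t^2$. Combine these bounds with (\ref{acc1}), (\ref{acc2}) and $C([x])+l_t(\bar z)\le J([x])$, and multiply by $t(t+1)$. With $d_t=J(\nu_t)-J([x])$, we obtain
\[
t(t+1)d_t\le(t-1)t\,d_{t-1}+\gamma(E_{t-1}-E_t)+\frac{2t^2}\gamma\|\xi_t\|^2+2t\langle\xi_t,\bar z-\bar z_{t-1}\rangle.
\]
The vector $z_{j,t}$ is the image of $z_{j,t-1}-tu_t/\gamma$ under the proximal map of a convex function. By induction, all these vectors are square integrable. The last term above therefore has mean zero, and $\E\|\xi_t\|^2\le T\delta^2$. Summing over $t$ and using $\gamma=\lambda T(T+1)$ gives
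\[
\E[d_T]\le\lambda E_0+\frac{(2T+1)T\delta^2}{3\lambda T(T+1)}\le\lambda E_0+\frac{\delta^2}\lambda.
\]
Finally, $E_0\le\|x-w\|_n^2$ and $J([x])\le h(x)+(\lambda+\mu/2)\|x-w\|_n^2$. Since $\mu\le\lambda$, Lemma \ref{lem:round} yields $\E[h(w^+)]\le h(x)+3\lambda\|x-w\|_n^2+\delta^2/\lambda$. Take the infimum over $x$.
\end{proof}

\textbf{Proof of Lemma \ref{lem:stages}}
\begin{proof}
Let $h_k$ be the objective (\ref{model}) with $a_j$ replaced by $a_{j,k}$. Since $h_k\ge h$, Lemma \ref{lem:call} applies to $h_k$, conditionally on the past. Define
\[
\Gamma_k(w):=\sup_{x\in X}\big\{h_k(w)-h_k(x)-3\lambda_k\|x-w\|_n^2\big\}\ge0.
\]
Since $h_{k+1}=h_k+4\lambda_k\|\cdot-x^{k+1}\|_n^2$, every $x\in X$ satisfies
\begin{equation}\label{growth}
h_{k+1}(x)\ge h_{k+1}(x^{k+1})-\Gamma_k(x^{k+1})+\lambda_k\|x-x^{k+1}\|_n^2.
\end{equation}
We show by induction that $\E[h_k(x^k)-\inf_Xh_k]\le\Delta_k$. For $k=0$ this is Assumption \ref{ass:obj}(c). For the analysis, continue the sequence $w^i$ of stage $k$ up to $i=M_k$, independently of $i_k$. Lemma \ref{lem:call} gives
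\[
\E\big[h_k(w^{i+1})-h_k(w^i)\big]\le-\E[\Gamma_k(w^i)]+\delta_k^2/\lambda_k.
\]
Sum these inequalities, and use the uniform choice of $i_k$ together with (\ref{parameters}). We get
\begin{align}
\E[\Gamma_k(x^{k+1})]&\le\frac{\Delta_k}{M_k}+\frac{\delta_k^2}{\lambda_k}\le\Delta_{k+1},\label{gamma}\\
\E\big[h_k(x^{k+1})-h_k(x^k)\big]&\le(M_k-1)\frac{\delta_k^2}{\lambda_k}\le\Delta_k.\label{increase}
\end{align}
Inequalities (\ref{growth}) and (\ref{gamma}) complete the induction.

The final bound in (\ref{increase}) also holds for $k=S+1$. Indeed, let $\xi=u-\nabla f(g(x^{S+1}))$. From $\varphi_j(\hat x_j)\le\varphi_j(x_j^{S+1})$ and the smoothness of $f$,
\[
h_{S+1}(\hat x)-h_{S+1}(x^{S+1})\le-Lr_S^2+\|\xi\|r_S+\frac L2r_S^2\le\frac{\|\xi\|^2}{2L}.
\]
The expectation is at most $\delta_S^2/(2L)\le\Delta_{S+1}$, because $\lambda_S\le3L$.

Now put $x=x^{k+2}$ in (\ref{growth}) and take expectations. By (\ref{gamma}) and (\ref{increase}), we have $\lambda_k\E[r_k^2]\le2\Delta_{k+1}=4\delta_k^2/\lambda_k$.
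\end{proof}

\textbf{Proof of Lemma \ref{lem:embed}}
\begin{proof}
Each $g_j$ is a linear isometry. The function $f$ is the sum of a function of $y$ and a function of $y'$. The first is $(L/2+L/n)$-smooth and weakly convex with modulus $\rho-L/n=\mu$. The second is convex and $L$-smooth. This verifies Assumption \ref{ass:obj}(a),(b).

At $(y,y')=g(x)$ we have $y=\bar x/\sqrt2$ and $y_j'=x_j/(\sqrt2\,n)$, so
\[
\frac L{2n}\|y\|^2+\frac L2\|\Pi y'\|^2=\frac L{4n}\|\bar x\|^2+\frac L{4n}\big(\|x\|_n^2-\|\bar x\|^2\big)=-\frac1n\sum_ja_j(x_j).
\]
Hence $h(x)=\Phi(\bar x)$, and $v_j(x)=n\nabla_{x_j}h(x)=\nabla\Phi(\bar x)$ for every $j$.
\end{proof}

\textbf{Proof of Lemma \ref{lem:hide}}
\begin{proof}
Fix the randomness of the algorithm, and divide the rounds into epochs of length $D'$. Let $U^{[i]}$ be $U$ with all columns after the $i$th set to zero. We define a modified run. In epoch $k$, queries from $I$ are answered with $U^{[2k-1]}$ in place of $U$. Queries from $I'$ are answered with $U^{[2k-2]}$ if the distance from $I$ to $I'$ is at least $D'$, and with $U^{[2k]}$ otherwise.

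In either case, the group answered with more columns cannot influence the queries of the other group within the same epoch. Thus, in the modified run, a query answered with $U^{[i]}$ is itself a function of $U^{[i]}$. There are at most $\lfloor(m-1)/2\rfloor$ epochs, so the output is a function of $U^{[m-1]}$.

Given $U^{[i]}$, each later column is uniform on the unit sphere of a subspace of dimension $d-i$. Its squared inner product with a given vector of norm at most $R$ has mean at most $R^2/(d-m)$. Apply Markov's inequality and a union bound. For large $d$, with probability at least $3/4$, every query has inner product smaller than $\kappa$ in absolute value with all columns omitted from its answer, and also $|\langle\mathbf u_m,z\rangle|<\kappa$.

By parity, each link of the queried function involves only retained columns or only omitted columns. A link of the second kind has $t\ge2$, so on the above event it is constant near the query. The modified answers then equal the true answers. By induction over the queries, the two runs coincide on this event.
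\end{proof}

\textbf{Proof of Lemma \ref{lem:chain}}
\begin{proof}
We first study the function $\psi$ in (\ref{chain}). Put
\[
\tau_1=\tfrac1\ell\min\{(4-s_1)_+,1\},\qquad\tau_t=q_{1/(4\ell)}'(s_{t-1}-s_t)\quad(2\le t\le m),\qquad\tau_{m+1}=0.
\]
Then $\partial_t\psi=\tau_{t+1}-\tau_t-\beta\omega(s_t)$. It follows from the definitions that $\psi$ is nonnegative, $6$-smooth and $\beta$-weakly convex, and that
\begin{equation}\label{basic}
\psi(0)\le\frac4\ell+2\beta m,\qquad\|\nabla\psi\|\le2\sqrt m,\qquad\langle s,\nabla\psi(s)\rangle\ge-8m.
\end{equation}
The last bound uses $rq_b'(r)\ge0$, $s_1\tau_1\le4$ and $r\omega(r)\le4$.

We claim that $s_m\le1$ implies $\|\nabla\psi(s)\|>\eta:=\ell^{-3/2}/56$. Suppose not. By the Cauchy--Schwarz inequality, whenever $t\le t'\le\min\{t+49\ell,m+1\}$,
\begin{equation}\label{tension}
\tau_{t'}\ge\tau_t+\beta\sum_{i=t}^{t'-1}\omega(s_i)-\frac1{8\ell}.
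\end{equation}
Let $t_0<m$ be the last index with $s_{t_0}>3$, or $t_0=0$ if there is none. Let $t^*$ maximize $\tau_t$ over $t_0<t\le m$.

We first show that $\tau_{t^*}\ge1/(4\ell)$. If $t_0=0$, this follows from $\tau_1=1/\ell$. If $t_0\ge1$ and $\tau_{t^*}<1/(4\ell)$, then $s_{t-1}-s_t<1/(2\ell)$ for all $t>t_0$. Since $s_m\le1$, this gives $m-t_0>4\ell$. Thus $m\neq\ell$, and so $\beta=\ell^{-2}$. Moreover, $s_t\in[2,3]$ for $t_0<t\le t_0+\ell$. Then (\ref{tension}) gives $\tau_{t_0+\ell+1}\ge7/(8\ell)$, a contradiction.

By (\ref{tension}), we now have $\tau_t\ge1/(8\ell)$ for $t^*\le t\le\min\{t^*+49\ell,m+1\}$. As $\tau_{m+1}=0$, this forces $t^*+49\ell\le m$, and again $\beta=\ell^{-2}$. Starting from $s_{t^*}\le3$, the sequence $s_t$ decreases by at least $1/(8\ell)$ per step in this range. Hence $s_t\le-2$ for $t^*+40\ell\le t\le t^*+49\ell$. Then (\ref{tension}) gives $\tau_{t^*+49\ell}\ge\tau_{t^*}+9/\ell-1/(8\ell)$, contradicting the choice of $t^*$. The claim is proved.

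(a) Let $G=2C_\varrho\sqrt m$. By the chain rule and (\ref{basic}), the function $\psi(U^\top\varrho(\cdot))$ is $G$-Lipschitz, $(6C_\varrho^2+G/R)$-smooth and $(\beta C_\varrho^2+G/R)$-weakly convex. The radial term of $H_U$ is nonnegative, convex and $(2G/R)$-smooth, and it vanishes at $0$. This proves (a) for large $R$.

(b) If $\|x\|\ge2R$, the gradient of the radial term has norm at least $2G$, so $\|\nabla H_U(x)\|\ge G>1$. If $\|x\|<2R$, then $\varrho(x)=x$ and $\nabla H_U(x)=U\nabla\psi(s)+bx$ with $s=U^\top x$. Here $b\ge0$, and $b=0$ when $\|x\|\le R$. Taking the inner product with $x$ and using (\ref{basic}) gives $b\|x\|\le\|\nabla H_U(x)\|+8m/R$. By the claim,
\[
\eta<\|\nabla\psi(s)\|\le2\|\nabla H_U(x)\|+8m/R.
\]
For $R\ge24m/\eta$, we conclude that $\|\nabla H_U(x)\|>\eta/3=\ell^{-3/2}/168$.
\end{proof}

\end{document}
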